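\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\IR}{\mathrm{IR}}
\newcommand{\Fg}{\mathrm{F}_{\mathrm{CTL}}}
\newcommand{\EX}{\mathsf{EX}\,}
\newcommand{\AX}{\mathsf{AX}\,}
\newcommand{\EF}{\mathsf{EF}\,}
\newcommand{\EG}{\mathsf{EG}\,}
\newcommand{\AG}{\mathsf{AG}\,}
\newcommand{\EU}[2]{\mathsf{E}(#1\,\mathsf{U}\,#2)}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\bis}{\leftrightarrow}

\title{A Short Proof of the Representation Theorem\\ for Forgetting in Bounded CTL}
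\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forgetting removes atoms from a specification and keeps what it says about the other atoms. Feng, Acar, Schlobach, Wang and Liu studied it in bounded Computation Tree Logic (CTL), where atoms and states come from fixed finite sets. They showed that a result of forgetting always exists there and that four postulates characterize it. Their proof builds a characterizing formula for every Kripke structure from its computation trees.

We prove the same theorem from a single observation: one step in the definition of bisimilarity is a list of membership tests. Read in one direction, this makes the result of forgetting expressible. Read in the other, it shows that no consequence over the remaining atoms is lost. The proof uses no computation trees, distinguishing formulas or path lifting. Strongest necessary and weakest sufficient conditions follow in the same setting, provided that all atoms outside the target signature are forgotten.
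\end{abstract}

\section{Introduction}

A specification in Computation Tree Logic (CTL)~\cite{CE81} can outlive part of its vocabulary. When a component is retired, one wants a specification that no longer mentions it and still makes the same demands on the rest of the system. Here is a small instance.

\begin{example}[Door Controller]\label{ex:door}
A controller is described by the atoms $o$ (the door is open) and $a$ (an alarm sounds). From the locked state $s_0$ it moves to a badge check $s_1$ or to an emergency state $s_2$. Both lead to the open state $s_3$, which returns to $s_0$. The atom $a$ holds only in $s_2$, and $o$ only in $s_3$. The controller meets the specification
\[
\varphi_0=\AG(a\to\EX o)\wedge\EF a .
\]
If the alarm is removed, discarding the conjuncts that mention $a$ leaves nothing. Yet $\varphi_0$ guaranteed that the door can open, and this guarantee should survive.
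\end{example}

Feng et al.~\cite{FASWL20} treat such situations by \emph{forgetting}, which they define through bisimulations that ignore the forgotten atoms. Their main theorem concerns bounded CTL, where atoms and states come from fixed finite sets. It says that a result of forgetting exists, that it is equivalent to the set of consequences over the remaining atoms, and that the postulates of Zhang and Zhou~\cite{ZZ09} characterize it. They apply it to compute the \emph{strongest necessary condition} (SNC) and the \emph{weakest sufficient condition} (WSC) of a property.

We give a short, self-contained proof of this theorem. We regard all structures together as one finite graph and work with sets of its vertices. Two vertices are bisimilar to depth $n+1$ exactly when they agree on the remaining atoms and on which classes of depth $n$ they can enter in one step. These tests can be written in CTL, so every class is definable. Once the classes stop splitting, the same tests show that CTL cannot split them further. The theorem follows from these two facts.

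Section~\ref{sec:related} discusses earlier proofs, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:forget} proves the main theorem, and Section~\ref{sec:snc} derives the SNC and WSC. The supplementary material is not used for the main theorem. It treats finite structures of unbounded size, and shows that one statement on the SNC in~\cite{FASWL20} needs a restriction on the signature.

\section{Related Work}\label{sec:related}

Forgetting was defined for classical logic by Lin and Reiter~\cite{LR94}. Lin~\cite{Lin01} used it to compute the SNC and WSC, and the argument in Section~\ref{sec:snc} is his; see also~\cite{DS23}. The four postulates, and the form of the representation theorem, come from the work of Zhang and Zhou on S5~\cite{ZZ09}.

The proof for bounded CTL in~\cite{FASWL20} adapts a construction of Browne, Clarke and Grumberg~\cite{BCG88}. It establishes invariance under bisimulation by matching paths. It then introduces bisimilarity of computation trees, formulas for these trees, a characterization number, and a formula for each structure, whose correctness needs a further induction. Our proof of the main theorem uses none of these steps. The journal version~\cite{FAWLSD22} carries the representation theorem over to unbounded CTL, where a result of forgetting may fail to exist. Our comparisons and theorem numbers refer to~\cite{FASWL20}.

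The shortest other route that we know applies the textbook theorem that CTL equivalence is bisimilarity on finite systems~\cite[Section~7.2]{BK08}. That theorem rests on two separate arguments. One lifts paths along a bisimulation. The other chooses formulas that distinguish inequivalent states, conjoins them, and verifies that logical equivalence is a bisimulation. A recent formalization of the Hennessy--Milner theorem also uses this second argument~\cite{MPR26}. Here Lemma~\ref{lem:step} serves for both directions, together with the usual iterations for the temporal operators~\cite{CE81}.

The ingredients are classical. Induction on the approximations of bisimilarity goes back to Hennessy and Milner~\cite{HM85}. Splitting classes by predecessor sets is the basis of partition refinement~\cite{KS90,PT87}. Closest to our viewpoint are Ranzato and Tapparo~\cite{RT07}, who describe bisimulations through families of sets closed under the predecessor operator. In particular, the statement of Theorem~\ref{thm:def} is known. Our contribution is the shorter derivation of the forgetting theorem from the definitions.

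\section{Notation and Preliminaries}\label{sec:prelim}

We adopt the setting of~\cite{FASWL20}. The set $\A$ of atoms is finite, and $U,V$ denote subsets of it.

\subsection{Kripke Structures}

A \emph{Kripke structure} $\M=(S,R,L)$ has a finite nonempty set $S$ of states, a relation $R\subseteq S\times S$ in which every state has a successor, and a labeling $L:S\to2^{\A}$. An \emph{initial structure} also has a designated state $s_0$ from which all states can be reached. A \emph{K-structure} is a pair $(\M,s)$ of an initial structure and one of its states. It is \emph{initial} if $s=s_0$. Its \emph{label} is $L(s)$, and its \emph{successors} are the pairs $(\M,t)$ with $(s,t)\in R$.

In \emph{bounded CTL}, every $S$ is a subset of one fixed finite set $\St$.\footnote{In~\cite{FASWL20} the size of $\St$ is derived from a bound on the length of formulas. That bound can only concern the input: the result of forgetting there is a disjunction over all models, and the proof uses it as a member of the set in Theorem~\ref{thm:rep}(ii). We likewise put no length bound on results or consequences. Any finite $\St$ is allowed.} We assume this throughout the main text. The set $W$ of all K-structures is then finite. For $X\subseteq W$, put
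\[
\Diamond X=\{u\in W\mid u\text{ has a successor in }X\}.
\]
The operator $\Diamond$ distributes over unions.

\subsection{Syntax and Semantics of CTL}

Formulas are generated by
\[
\varphi::=\bot\mid\top\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\EX\varphi\mid\EG\varphi\mid\EU{\varphi}{\varphi}\qquad(p\in\A),
\]
and the other connectives are the usual abbreviations. An atom holds if it is in the label. The formula $\EX\alpha$ holds if some successor satisfies $\alpha$, and $\EG\alpha$ holds if $\alpha$ is true all along some infinite path from the current state. The formula $\EU{\alpha}{\beta}$ holds if some path from the current state reaches $\beta$, with $\alpha$ true at all earlier positions.

Let $\sem{\varphi}=\{u\in W\mid u\models\varphi\}$. Writing $f(X)=\sem{\alpha}\cap\Diamond X$, we have
\begin{equation}\label{eq:sem}
\sem{\EX\alpha}=\Diamond\sem{\alpha},\quad
\sem{\EU{\alpha}{\beta}}=\bigcup_{k\ge0}f^k(\sem{\beta}),\quad
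\sem{\EG\alpha}=f^{|W|}(W).
\end{equation}
Indeed, $u\in f^k(X)$ says that some walk of $k$ steps from $u$ ends in $X$ and satisfies $\alpha$ at all earlier positions. For the last equation, note that a walk of $|W|$ steps contains a cycle, which can be repeated forever.

The \emph{models} of $\varphi$ are the initial members of $\sem{\varphi}$, and they form the set $\Mod(\varphi)$. The models of a set of formulas are their common models. Entailment ($\models$) and equivalence ($\equiv$) mean inclusion and equality of sets of models. We write $\Var(\varphi)$ for the set of atoms in $\varphi$, and call $\varphi$ \emph{$V$-free} if $\Var(\varphi)\cap V=\emptyset$. Finally, $\IR(\varphi,V)$ means that $\varphi$ is equivalent to a $V$-free formula.

\section{Forgetting in CTL}\label{sec:forget}

We first restate the definition of $V$-bisimilarity in terms of $\Diamond$. This identifies the sets that $V$-free formulas define, and the representation theorem follows.

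\subsection{$V$-bisimulation}

\begin{definition}[$V$-bisimilarity~\cite{FASWL20}]\label{def:bis}
Let $(u,v)\in\B_0$ if the labels of $u$ and $v$ agree outside $V$. Let $(u,v)\in\B_{n+1}$ if $(u,v)\in\B_0$ and
\begin{itemize}
\item for each successor $u'$ of $u$, some successor $v'$ of $v$ has $(u',v')\in\B_n$;
\item for each successor $v'$ of $v$, some successor $u'$ of $u$ has $(u',v')\in\B_n$.
\end{itemize}
We call $u$ and $v$ \emph{$V$-bisimilar}, written $u\bis_Vv$, if $(u,v)\in\B_n$ for all $n$.
\end{definition}

The next lemma is the only fact about these relations that the main theorem needs.

\begin{lemma}\label{lem:step}
Each $\B_n$ is an equivalence relation on $W$, and $(u,v)\in\B_{n+1}$ if and only if $u$ and $v$ belong to the same sets in the list
\begin{equation}\label{eq:tests}
\sem{p}\quad(p\in\A-V),\qquad\quad\Diamond C\quad(C\text{ a class of }\B_n).
\end{equation}
Moreover, $\B_N=\B_{N+1}={\bis_V}$ for some $N$.
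\end{lemma}

\begin{proof}
Clearly $\B_0$ is an equivalence relation. If $\B_n$ is one, the two successor clauses say that the successors of $u$ and those of $v$ meet the same classes of $\B_n$. The successors of $u$ meet $C$ exactly when $u\in\Diamond C$. This gives the description of $\B_{n+1}$, which is therefore an equivalence relation too.

We have $\B_1\subseteq\B_0$, and the step from $\B_n$ to $\B_{n+1}$ preserves inclusions, so the sequence decreases. Since $W$ is finite, it is eventually equal to its intersection.
\end{proof}

\begin{example}[cont'd from Example~\ref{ex:door}]
Take $V=\{a\}$ and consider only the four states of the controller. The classes of $\B_0$ are $\{s_0,s_1,s_2\}$ and $\{s_3\}$. The set $\Diamond\{s_3\}=\{s_1,s_2\}$ splits the first class, and nothing splits afterwards. The tests made along the way describe the three final classes: $\neg o\wedge\neg\EX o$, $\neg o\wedge\EX o$, and $o$.
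\end{example}

\subsection{Characterization of the Definable Sets}

Call $X\subseteq W$ \emph{definable} if $X=\sem{\theta}$ for a $V$-free formula $\theta$, and \emph{closed} if it is a union of classes of $\bis_V$. Reading Lemma~\ref{lem:step} in its two directions shows that these notions coincide.

\begin{theorem}\label{thm:def}
A subset of the finite set $W$ is closed if and only if it is definable.
\end{theorem}

\begin{proof}
($\Rightarrow$) Boolean operations and $\Diamond$ preserve definability. Each class of $\B_0$ is a Boolean combination of the sets $\sem{p}$ with $p\notin V$. Each class of $\B_{n+1}$ is a Boolean combination of the finitely many sets~\eqref{eq:tests}. By induction, all classes of all $\B_n$ are definable. A closed set is a finite union of classes of $\B_N$.

($\Leftarrow$) For $n=N$, the sets~\eqref{eq:tests} are closed, because $\B_{N+1}={\bis_V}$. Thus $\sem{p}$ is closed for $p\notin V$, and $\Diamond$ preserves closed sets, since it distributes over unions. Complements, unions and intersections preserve them as well. By~\eqref{eq:sem}, these operations generate every definable set from $\emptyset$, $W$ and the sets $\sem{p}$ with $p\notin V$.
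\end{proof}

\subsection{Semantic Properties of Forgetting}

\begin{definition}[Forgetting~\cite{FASWL20}]\label{def:forget}
A $V$-free formula $\psi$ is a \emph{result of forgetting $V$ from $\varphi$}, written $\Fg(\varphi,V)$, if its models are exactly the initial K-structures that are $V$-bisimilar to some model of $\varphi$.
\end{definition}

Any two results are equivalent. The \textbf{forgetting postulates}~\cite{ZZ09} for $\varphi$, $V$ and a candidate $\varphi'$ are:
\begin{itemize}
\item[] (\textbf{W}) $\varphi\models\varphi'$;
\item[] (\textbf{PP}) $\varphi\models\eta$ implies $\varphi'\models\eta$, whenever $\IR(\eta,V)$;
\item[] (\textbf{NP}) $\varphi\not\models\eta$ implies $\varphi'\not\models\eta$, whenever $\IR(\eta,V)$;
\item[] (\textbf{IR}) $\IR(\varphi',V)$.
\end{itemize}
Put $\Cn_V(\varphi)=\{\eta\mid\varphi\models\eta\text{ and }\IR(\eta,V)\}$. The main theorem combines the existence statement of~\cite{FASWL20} with Theorem~4 of that paper.

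\begin{theorem}[Representation Theorem]\label{thm:rep}
In bounded CTL, $\Fg(\varphi,V)$ exists for every formula $\varphi$ and every $V\subseteq\A$. For every formula $\varphi'$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\varphi'\equiv\Fg(\varphi,V)$;
\item $\varphi'\equiv\Cn_V(\varphi)$;
\item $\varphi'$ satisfies \textup{(\textbf{W})}, \textup{(\textbf{PP})}, \textup{(\textbf{NP})} and \textup{(\textbf{IR})}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X$ be the union of the classes of $\bis_V$ that meet $\Mod(\varphi)$. By Theorem~\ref{thm:def}, $X=\sem{\psi}$ for some $V$-free $\psi$. By Definition~\ref{def:forget}, $\psi$ is a result of forgetting $V$ from $\varphi$.

$(i)\Leftrightarrow(ii)$. Since $\Mod(\varphi)\subseteq X$, we have $\psi\in\Cn_V(\varphi)$. Any $\eta\in\Cn_V(\varphi)$ is equivalent to a $V$-free $\theta$. The set $\sem{\theta}$ contains $\Mod(\varphi)$ and is closed by Theorem~\ref{thm:def}, so it contains $X$. Hence $\psi\models\eta$. Thus $\psi$ is a member of $\Cn_V(\varphi)$ that entails all members, and so $\psi\equiv\Cn_V(\varphi)$.

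$(i)\Leftrightarrow(iii)$. Postulates (\textbf{W}) and (\textbf{IR}) say that $\varphi'$ is a member of $\Cn_V(\varphi)$, and (\textbf{PP}) says that it entails all members. Since $\psi$ has these properties, $\varphi'$ has them exactly when $\varphi'\equiv\psi$. Postulate (\textbf{NP}) follows from (\textbf{W}).
\end{proof}

The result $\psi$ built here has $\mathsf{EX}$ as its only temporal operator. Also, $\varphi$ enters the proof only through its set of models, so it could be written in any specification language.

\section{Necessary and Sufficient Conditions}\label{sec:snc}

We turn to the application. In this section $V$ is the signature to be \emph{kept}.

\begin{definition}[\cite{Lin01,FASWL20}]
Let $\Gamma$ be a formula or an initial K-structure, let $q\in\A-V$, and let $\Var(\psi)\subseteq V$. The following notions refer to $q$ on $V$ under $\Gamma$.
\begin{itemize}
\item $\psi$ is a \emph{necessary condition} (NC) if $\Gamma\models q\to\psi$. It is an SNC if, in addition, $\Gamma\models\psi\to\psi'$ for every NC $\psi'$.
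\item $\psi$ is a \emph{sufficient condition} (SC) if $\Gamma\models\psi\to q$. It is a WSC if, in addition, $\Gamma\models\psi'\to\psi$ for every SC $\psi'$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:snc}
In bounded CTL, let $q\in\A-V$ and $U\subseteq\A-V$. Put $\sigma=\Fg(\varphi\wedge q,U)$ and $\tau=\neg\Fg(\varphi\wedge\neg q,U)$. Then, for $q$ on $V$ under $\varphi$:
\begin{enumerate}[(i)]
\item $\varphi\models q\to\sigma$, and $\sigma\models\psi$ for every NC $\psi$;
\item $\varphi\models\tau\to q$, and $\psi\models\tau$ for every SC $\psi$;
\item if $U=\A-V$, then $\sigma$ is an SNC and $\tau$ is a WSC.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By (\textbf{W}), $\varphi\wedge q\models\sigma$. An NC $\psi$ is a $U$-free consequence of $\varphi\wedge q$, so $\sigma\models\psi$ by (\textbf{PP}).
(ii) Likewise $\varphi\wedge\neg q\models\neg\tau$. If $\psi$ is an SC, then $\neg\psi$ is a $U$-free consequence of $\varphi\wedge\neg q$, so $\neg\tau\models\neg\psi$.
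(iii) In this case $\sigma$ and $\tau$ contain only atoms of $V$.
\end{proof}

Theorem~8 of~\cite{FASWL20} takes $U=\Var(\varphi)-V$. When $\Var(\varphi)=\A$, it is part~(iii). Otherwise, parts (i) and (ii) still give all the entailments that it asserts. However, $\sigma$ may then depend on atoms that do not occur in $\varphi$, and so fail to be a formula over $V$ (Example~\ref{ex:spare}). That statement therefore has to be narrowed, and the restriction in (iii) cannot simply be dropped.

Conditions under a structure reduce to conditions under a formula.

\begin{theorem}\label{thm:sncK}
In bounded CTL, let $\K$ be an initial K-structure and $q\in\A-V$. There is a formula $\chi$ whose models are the initial K-structures $\emptyset$-bisimilar to $\K$. For every such $\chi$, the formulas $\Fg(\chi\wedge q,\A-V)$ and $\neg\Fg(\chi\wedge\neg q,\A-V)$ are, respectively, an SNC and a WSC of $q$ on $V$ under $\K$.
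\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:def} to $\bis_\emptyset$. It shows that $\chi$ exists, and that $\chi\models\theta$ if and only if $\K\models\theta$, for every $\theta$. So the conditions under $\K$ are those under $\chi$, and Theorem~\ref{thm:snc}(iii) applies.
\end{proof}

Theorem~9 of~\cite{FASWL20} is the case of one particular $\chi$. We check in the supplementary material that this choice qualifies.

\section{Concluding Remarks}

\paragraph{Summary}
In bounded CTL, the existence of forgetting and its representation theorem both follow from describing a bisimulation step by membership in predecessor sets. Forgetting $V$ from $\varphi$ amounts to taking the smallest closed set that contains the models of $\varphi$. Forgetting all atoms outside a signature then gives the SNC and WSC on that signature.

\paragraph{Future work}
The proof is effective, but it ranges over all structures on $\St$, and we claim no gain in complexity. It would be useful to know when the refinement can be confined to a small set of structures determined by $\varphi$.

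\appendix
\section{Supplementary Material}

\subsection*{On Section~\ref{sec:forget}: finite structures of unbounded size}

Now let every finite initial K-structure be a candidate model. Existence of forgetting is not claimed here, but the three statements of Theorem~\ref{thm:rep} remain equivalent; compare~\cite{FAWLSD22}.

The proof of Theorem~\ref{thm:def} used only that $W$ is finite and contains the successors of its members. We may therefore apply it to the states of any finitely many structures. Applied to two structures, it gives \emph{invariance}: $V$-bisimilar K-structures satisfy the same $V$-free formulas. Applied to one structure $\M$, it gives a $V$-free formula $\delta_s$ for each state $s$ such that
\begin{enumerate}[(a)]
\item within $\M$, the formula $\delta_s$ holds exactly at the states $V$-bisimilar to $s$.
\end{enumerate}
After conjoining literals, we may also assume that
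\begin{enumerate}[(a)]
\setcounter{enumi}{1}
\item in any structure, a state satisfying $\delta_s$ has the same label as $s$ outside $V$.
\end{enumerate}
The next formula has the shape introduced in~\cite{BCG88}.

\begin{lemma}\label{lem:char}
Let $\K=(\M,s_0)$ be a finite initial K-structure, and let the $V$-free formulas $\delta_s$ satisfy (a) and (b). Put
\[
\chi_\K=\delta_{s_0}\wedge\bigwedge_{s\in S}\AG\Bigl(\delta_s\to\bigwedge_{(s,t)\in R}\EX\delta_t\;\wedge\;\AX\bigvee_{(s,t)\in R}\delta_t\Bigr).
\]
A finite K-structure $\K'$ satisfies $\chi_\K$ if and only if $\K\bis_V\K'$.
\end{lemma}

\begin{proof}
The right side of the implication for $s$ holds at $s$. By (a) and invariance, it holds at every state of $\M$ that satisfies $\delta_s$. So $\K\models\chi_\K$, and invariance gives the ``if'' direction.

Conversely, let $\K'\models\chi_\K$. Relate each $s\in S$ to the states reachable from $\K'$ that satisfy $\delta_s$. Related pairs lie in $\B_0$ by (b). By the $\mathsf{AG}$ conjuncts, each successor of either member of a related pair is related to a successor of the other. By induction, related pairs lie in every $\B_n$. The pair $(\K,\K')$ is related, so $\K\bis_V\K'$.
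\end{proof}

The characterizing formula of~\cite{FASWL20} is the case $\delta_s=T_c(s)$. Here $T_0(s)$ is the conjunction of the literals outside $V$ that hold at $s$, and
\[
T_{n+1}(s)=T_0(s)\wedge\bigwedge_{(s,t)\in R}\EX T_n(t)\;\wedge\;\AX\bigvee_{(s,t)\in R}T_n(t).
\]
This recursion transcribes Definition~\ref{def:bis}, so by induction $T_n(s)$ holds exactly at the K-structures that are $\B_n$-related to $(\M,s)$. The number $c$ is chosen so that $\B_c$ and $\bis_V$ agree on $\M$. Hence (a) and (b) hold. With $V=\emptyset$, that formula is therefore an admissible $\chi$ in Theorem~\ref{thm:sncK}.

\begin{proposition}
Over all finite initial K-structures, statements (i)--(iii) of Theorem~\ref{thm:rep} are equivalent, where (i) means that a result of forgetting exists and is equivalent to $\varphi'$.
\end{proposition}

\begin{proof}
Let $Y$ consist of the initial K-structures that are $V$-bisimilar to a model of $\varphi$. By invariance, its members satisfy $\Cn_V(\varphi)$. If an initial $\K$ is not in $Y$, then by Lemma~\ref{lem:char} the formula $\neg\chi_\K$ belongs to $\Cn_V(\varphi)$ and is false in $\K$. Hence $Y=\Mod(\Cn_V(\varphi))$.

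So (i) implies that $\varphi'$ is a member of $\Cn_V(\varphi)$ that entails all members. As before, this is (iii), and it implies (ii). Now assume (ii), so that $\Mod(\varphi')=Y$. Obtain $\psi$ from $\varphi'$ by replacing each atom of $V$ with $\bot$, and obtain $\K^\circ$ from $\K$ by erasing $V$ from all labels. Then $\K\models\psi$ if and only if $\K^\circ\in Y$. Since $\K^\circ\bis_V\K$, this holds if and only if $\K\in Y$. Thus $\psi$ is a result of forgetting, and $\psi\equiv\varphi'$.
\end{proof}

\subsection*{On Section~\ref{sec:snc}: atoms outside the specification}

\begin{example}\label{ex:spare}
Return to bounded CTL, with $m=|\St|\ge2$ and $\A=\{p,q,r\}$. Let
\[
\varphi=q\to(\EX p\wedge\EX\neg p),\qquad V=\emptyset,\qquad U=\Var(\varphi)-V=\{p,q\},
\]
and let $\sigma=\Fg(\varphi\wedge q,U)$. Let $\K_1$ be a single looping state with empty label. Let $\K_2$ be a chain of $m$ states whose last state loops and has label $\{r\}$, all other labels being empty. Both are models of $\varphi$.

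The complete graph with loops on two states, labeled $\{p,q\}$ (the initial state) and $\emptyset$, satisfies $\varphi\wedge q$ and is $U$-bisimilar to $\K_1$. Hence $\K_1\models\sigma$.

Suppose that $\K'\bis_U\K_2$. By Theorem~\ref{thm:def}, $\K'$ satisfies $\bigwedge_{i<m-1}\mathsf{AX}^i\neg r\wedge\mathsf{AX}^{m-1}r$. So for $0\le i<m$, a state reached in exactly $i$ steps is at distance $m-1-i$ from the nearest state satisfying $r$. These $m$ levels are therefore disjoint and nonempty. There are at most $m$ states, so each level is a singleton. Thus $\K'$ has just one successor and cannot satisfy $\varphi\wedge q$. Hence $\K_2\not\models\sigma$.

All K-structures are $\A$-bisimilar, so no formula over $V=\emptyset$ separates $\K_1$ from $\K_2$. Therefore $\sigma$ is not equivalent to a formula over $V$, even among the models of $\varphi$.
\end{example}

\end{document}
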